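\documentclass[pra,amsmath,amssymb,amsfonts,onecolumn]{revtex4-2}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{restated}{Theorem}

\begin{document}

\title{An Elementary Proof of Weak Convergence for Lattice Random Walk Discretisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and complete proof that the lattice random walk discretisation of Duffield,
Aifer, Melanson, Belateche and Coles has weak order 1. The proof compares both the walk and the
stochastic differential equation (SDE) with a finite average over fair coin flips, which can be
differentiated by the ordinary chain rule. It therefore needs no regularity theory for the
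backward Kolmogorov equation, no derivatives of the stochastic flow and no general convergence
theorem. Its tools are the formulas of Taylor and It\^o and one Gronwall estimate. A small
modification gives weak order 1 for the clipped walk when the drift is one-sided Lipschitz and
grows polynomially.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic differential equations (SDEs) are often simulated for the distribution of their
solution, as in Bayesian sampling and generative modelling. The basic guarantee for a
discretisation is then its weak order, the rate at which it recovers expectations. Duffield
et al.~\cite{duffield} recently proposed the lattice random walk (LRW), in which each coordinate
moves up one site, moves down one site or stays where it is. Their main theorem says that this
very coarse update has weak order 1, like Euler--Maruyama.

Such a theorem has an easy half and a hard half. The easy half is that one step of length
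$\delta_t$ makes an error $O(\delta_t^2)$ on a fixed smooth function. The hard half is that these
errors can be added up, which requires the test function to stay smooth as it is carried
backwards in time. The argument in~\cite{duffield} treats only the easy half. The standard way to
supply the other~\cite{milstein,milsteintretyakov,talaytubaro} rests on differentiating the SDE
solution four times in its initial condition, or on a regularity theorem for the backward
Kolmogorov equation.

We instead carry the test function backwards with a third process, the two-point Euler scheme.
This simplifies the proof in three ways:
\begin{itemize}
\item \textbf{No regularity theory for the SDE.} The propagated test function is a finite average
of compositions of smooth maps, so its differentiability is automatic.
\item \textbf{One stability estimate.} The inequality that bounds the moments of the walk also
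bounds the derivatives of the propagated test function.
\item \textbf{No mixed moment calculations.} Three scalar moments suffice for the walk, and no
moments of the exact increment are computed.
\end{itemize}

Section~\ref{sec:lrw} recalls the scheme and states the results. Section~\ref{sec:related}
credits earlier work, Section~\ref{sec:advantages} compares the proof with existing arguments and
Section~\ref{sec:discussion} discusses its scope. Appendix~\ref{app:weak} contains the whole proof
of the main theorem. Appendix~\ref{app:clip} proves the extension to non-Lipschitz drifts, on
which the main theorem does not depend.

\section{Lattice Random Walk}\label{sec:lrw}

Fix $T>0$ and let $X$ solve the $d$-dimensional SDE
\begin{equation}\label{eq:sde}
dX=f(X,t)\,dt+\sigma(X,t)\,dw,\qquad X(0)=x_0\in\R^d .
\end{equation}
As in~\cite{duffield}, the diffusion matrix is diagonal and is treated as a vector acting
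elementwise. The generator is
\[
L_tg(x)=\sum_{i=1}^d\Bigl(f_i(x,t)\,\partial_ig(x)+\tfrac12\sigma_i(x,t)^2\,\partial_{ii}g(x)\Bigr).
\]

Put $\delta_t=T/N$ and $t_n=n\delta_t$. The LRW starts at $x_0$ and moves by
$x_{n+1}=x_n+\Delta$. Given the past, the coordinates
$\Delta_i\in\{-\delta_{x,i},0,\delta_{x,i}\}$ are independent, with
\begin{equation}\label{eq:lrw}
\mathbb{P}[\Delta_i=\pm\delta_{x,i}]
=\frac{\delta_t}{2\delta_{x,i}}\left(\frac{\sigma_i(x_n,t_n)^2}{\delta_{x,i}}\pm f_i(x_n,t_n)\right).
\end{equation}
The definition presupposes that these numbers are nonnegative and sum to at most one at every
state the walk can reach. Section~\ref{subsec:clip} treats drifts that are too large for this.
Directly from~\eqref{eq:lrw}, the conditional moments are
\begin{equation}\label{eq:moments}
\E[\Delta_i]=\delta_tf_i,\qquad
\E[\Delta_i^2]=\delta_t\sigma_i^2,\qquad
\E[\Delta_i^3]=\delta_t\delta_{x,i}^2f_i .
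\end{equation}

\subsection{Weak Convergence}

The theorem in~\cite{duffield} asks for ``sufficiently smooth'' coefficients without defining the
term. We use the customary conditions of weak error analysis~\cite{milsteintretyakov,kloedenplaten}:
\begin{itemize}
\item[(S1)] The functions $f$ and $\sigma$, their $x$-derivatives up to order four and their first
$t$-derivatives are continuous on $\R^d\times[0,T]$ and bounded by a polynomial in $|x|$.
\item[(S2)] The spatial Jacobians $\nabla f$ and $\nabla\sigma$ are bounded.
\end{itemize}
These hold in particular for smooth coefficients with bounded derivatives. No ellipticity is
assumed.

\begin{theorem}[Weak order 1 of the LRW]\label{thm:main}
Assume \emph{(S1)} and \emph{(S2)}, and let $\varphi\in C^4(\R^d)$ have polynomially bounded
derivatives up to order four. If $0<\delta_{x,i}\le K\sqrt{\delta_t}$ for a constant $K$, then the
walk~\eqref{eq:lrw} satisfies
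\begin{equation}\label{eq:main}
\bigl|\E[\varphi(x_N)]-\E[\varphi(X(T))]\bigr|\le C(1+|x_0|^m)\,\delta_t ,
\end{equation}
where $C$ and $m$ do not depend on $N$ or $x_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

Theorem~1 of~\cite{duffield} is the case where $\varphi$ has bounded derivatives and
$\delta_{x,i}=\Theta(\sqrt{\delta_t})$. Subject to the upper bound, $\delta_x$ may also depend on
$(x,t)$ in an arbitrary way.

The idea of the proof is as follows. Let $v_n(x)$ be the mean of $\varphi$ at time $T$ under the
two-point scheme started from $x$ at time $t_n$. We show that $\E[v_n(x_n)]$ and
$\E[v_n(X(t_n))]$ each change by $O(\delta_t^2)$ per step. The two sequences begin at the same
number $v_0(x_0)$, and they end at the two expectations in~\eqref{eq:main}.

\subsection{Non-Lipschitz Drifts}\label{subsec:clip}

A large drift makes one of the numbers in~\eqref{eq:lrw} negative. The remedy proposed
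in~\cite{duffield} is to \emph{clip}, that is, to replace $f_i$ by the nearest point $\hat f_i$ of
the interval $[-\sigma_i^2/\delta_{x,i},\,\sigma_i^2/\delta_{x,i}]$. It is remarked there, without
proof, that weak convergence survives. Our argument confirms this for a class that includes
Ornstein--Uhlenbeck processes and superlinear drifts such as $f(x)=x-|x|^2x$.

\begin{theorem}[Weak order 1 with clipping]\label{thm:clip}
Assume \emph{(S1)}, let $\nabla\sigma$ be bounded and let $\varphi$ be as in
Theorem~\ref{thm:main}. Suppose that, for a constant $K>0$ and all $x$, $z$, $t$ and $i$,
\[
z\cdot\nabla f(x,t)z\le K|z|^2,\qquad
K^{-1}\le\sigma_i(x,t)\le\delta_{x,i}/\sqrt{\delta_t}\le K .
\]
Then the clipped walk satisfies~\eqref{eq:main}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

The rule of thumb $\delta_x=\sqrt{\delta_t}\,\sigma_{\max}$ of~\cite{duffield} meets the condition
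on $\delta_x$.

\section{Related Work}\label{sec:related}

Comparing two processes one step at a time on smooth test functions goes back to the proofs of the
central limit theorem by Lindeberg~\cite{lindeberg} and Trotter~\cite{trotter}. For SDE schemes
the standard forms of the method are due to Milstein~\cite{milstein,milsteintretyakov} and Talay
and Tubaro~\cite{talaytubaro}. Both use derivatives of the exact value function
$u(x,t)=\E[\varphi(X(T))\mid X(t)=x]$, and this remains the usual approach~\cite{brehiercohen}.
Extensions to non-Lipschitz drifts, including the analysis of the skew-symmetric scheme, quote or
prove a regularity theorem for $u$~\cite{wang,iguchi}. The duality method of~\cite{clement} avoids
the Kolmogorov equation by means of Malliavin calculus.

The two-point scheme is classical~\cite{kloedenplaten}. It is also known that Euler-type schemes
preserve smoothness uniformly in the stepsize; see Guyon~\cite{guyon} and Bally and
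Rey~\cite{ballyrey}. We prove the case we need from scratch, by a discrete version of the usual
induction for derivatives of stochastic flows~\cite{kunita}.

The argument closest to ours is that of Feng, Li and Liu~\cite{fengliliu}. They compare stochastic
gradient descent with a small-noise SDE using the smoothness of the \emph{discrete} value function,
and we use the same idea. Their chain iterates smooth random maps with jumps of size
$O(\delta_t)$, so it can serve as its own reference. The LRW has jumps of size $\sqrt{\delta_t}$,
and its paths are not differentiable in the starting point because the state enters through the
probabilities. Our contribution is to insert a smooth reference chain between the walk and the
SDE, and to arrange these known ideas so that one moment inequality and one Taylor expansion
serve both chains.

\section{Advantages of a Discrete Reference}\label{sec:advantages}

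\subsection{A Complete Local-to-Global Step}

Appendix~A of~\cite{duffield} derives
$\E[\varphi(x+\Delta)]=\varphi(x)+\delta_tL_t\varphi(x)+O(\delta_t^2)$ and then multiplies the
remainder by $N$. Summing this expansion along the walk gives
\[
\E[\varphi(x_N)]=\varphi(x_0)+\delta_t\sum_{n<N}\E[L_{t_n}\varphi(x_n)]+O(\delta_t).
\]
To compare the right-hand side with its counterpart for $X$, one needs the weak error for the new
test functions $L_{t_n}\varphi$. A stability argument is therefore missing, and the functions $v_n$
provide it.

A smaller point concerns the remainder. The estimate
$\E\|\Delta\|^3=O(\delta_t\delta_x^2)+O(\delta_t^2)$ used there fails, because
$\E|\Delta_i|^3=\delta_t\delta_{x,i}\sigma_i^2$ has order $\delta_t^{3/2}$. We use the signed third
moment and a fourth-order remainder.

\subsection{No Derivatives of the Stochastic Flow}

The missing step can also be supplied by quoting Milstein's
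theorem~\cite[Theorem~2.2.1]{milsteintretyakov}, which moves the work into the regularity of $u$.
To establish that regularity, one constructs the variational SDEs of orders one to four and bounds
their moments. One then proves, order by order, that difference quotients of the solution converge
to them, and justifies differentiating under the expectation. For a finite average, the only one
of these tasks that remains is the moment bound. It follows from an inequality that we need for
the walk in any case.

\subsection{No Mixed Moments}

Milstein's criterion compares all mixed moments up to order three of the numerical and exact
increments, and~\cite{duffield} lists those of the walk. In our proof, independence disposes of
all mixed terms at once, and the exact increment enters only through It\^o's formula. The
auxiliary chain needs no expansion of its own, since it shares that of the walk.

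\section{Discussion}\label{sec:discussion}

We have derived weak order 1 for the LRW from three scalar moments and the independence of its
coordinates. The only facts used about the SDE are It\^o's formula and the existence of a solution
with finite moments.

\subsection{Limitations}

The constants come from Gronwall's inequality and may grow exponentially in $T$, so the results
say nothing about stationary distributions. The test function must have four derivatives.
Theorem~\ref{thm:clip} requires polynomial growth, which excludes the exponential drift in the
Poisson experiment of~\cite{duffield}.

\subsection{Future Work}

For contractive dynamics one may expect the derivatives of $v_n$ to decay in $T-t_n$, which would
lead to a bound uniform in time. It would also be useful to treat exponentially growing drifts,
perhaps by replacing the polynomial moments below with exponential ones.

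\appendix

\section{Weak Convergence}\label{app:weak}

We quote one result, the basic existence theorem for SDEs~\cite[Sections~2.3--2.4]{mao}. Suppose
$f$ and $\sigma$ are continuous, locally Lipschitz in $x$ uniformly in $t$, and satisfy
\begin{equation}\label{eq:growth}
x\cdot f(x,t)\le C(1+|x|)^2,\qquad |\sigma(x,t)|\le C(1+|x|).
\end{equation}
Then~\eqref{eq:sde} has a unique solution, and $\sup_{t\le T}\E|X(t)|^p\le C_p(1+|x_0|^p)$ for
every $p\ge2$. Under (S1) and (S2) we have $|f|+|\sigma|\le C(1+|x|)$, so this applies.

\begin{restated}[Weak order 1 of the LRW]
Assume \emph{(S1)} and \emph{(S2)}, and let $\varphi\in C^4(\R^d)$ have polynomially bounded
derivatives up to order four. If $0<\delta_{x,i}\le K\sqrt{\delta_t}$ for a constant $K$, then the
walk~\eqref{eq:lrw} satisfies
\[
\bigl|\E[\varphi(x_N)]-\E[\varphi(X(T))]\bigr|\le C(1+|x_0|^m)\,\delta_t ,
\]
where $C$ and $m$ do not depend on $N$ or $x_0$.
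\end{restated}

\begin{proof}
Write $h=\delta_t\le T$. By $O(h^a)$ we mean a quantity of size at most $C(1+|x|^m)h^a$, where $x$
is the starting point of the process or step in question. The constants $C$ and $m$ may change
from line to line, but never depend on $x$, $N$ or the time. A process has \emph{bounded moments}
if its $p$th absolute moment is $O(1)$ for each $p\ge2$. By H\"older's inequality, this property
passes to anything bounded by a fixed polynomial in such processes.

\paragraph{Moment inequality.}
Let $Z_j\in\R^d$ and $R_j\ge0$ be adapted sequences taking finitely many values, and let $\E_j$
denote expectation given the past at step $j$. Suppose that $D_j=Z_{j+1}-Z_j$ satisfies
\begin{equation}\label{eq:step}
Z_j\cdot\E_j[D_j]\le Ch\,(|Z_j|+R_j)^2,\qquad |D_j|\le C\sqrt h\,(|Z_j|+R_j).
\end{equation}
For even $p\ge2$, Taylor's formula gives
$|z+D|^p\le|z|^p+p|z|^{p-2}z\cdot D+p^2(|z|+|D|)^{p-2}|D|^2$. Hence
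\begin{equation}\label{eq:gronwall}
\E|Z_{j+1}|^p\le(1+C_ph)\,\E|Z_j|^p+C_ph\,\E[R_j^p].
\end{equation}
Iterating at most $T/h$ times shows that \emph{$Z$ has bounded moments if $R$ and the initial value
of $Z$ do}. In particular the walk has bounded moments, since it satisfies~\eqref{eq:step} with
$R=1$ by~\eqref{eq:moments}, \eqref{eq:growth} and $\delta_{x,i}\le K\sqrt h$.

\paragraph{Reference chain.}
Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $\{-1,1\}^d$. For $0\le n\le N$ and
$x\in\R^d$, define
\begin{equation}\label{eq:twopoint}
Y_n=x,\qquad Y_{j+1}=Y_j+hf(Y_j,t_j)+\sqrt h\,\sigma(Y_j,t_j)\xi_j,\qquad v_n(x)=\E[\varphi(Y_N)].
\end{equation}
The expectation is a finite average, so $v_n$ is $C^4$.

We claim that $Z_j=\partial_x^\alpha Y_j$ has bounded moments for $|\alpha|\le4$, and argue by
induction on $|\alpha|$. For $\alpha=0$, \eqref{eq:step} holds with $R=1$ because $\xi_j$ is
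centred and $f,\sigma$ grow at most linearly. For $|\alpha|\ge1$ we have $|Z_n|\le1$, and the chain
rule gives
\begin{equation}\label{eq:chain}
Z_{j+1}-Z_j=h\bigl(\nabla f(Y_j,t_j)Z_j+a_j\bigr)+\sqrt h\,\bigl(\nabla\sigma(Y_j,t_j)Z_j+b_j\bigr)\xi_j .
\end{equation}
Here $a_j$ and $b_j$ are fixed polynomials in the derivatives of $f$ and $\sigma$ at $(Y_j,t_j)$,
of order at most four, and in the $\partial_x^\beta Y_j$ with $|\beta|<|\alpha|$. By (S1) and the
induction hypothesis, $R_j=|a_j|+|b_j|$ has bounded moments. By (S2) and the centring of $\xi_j$,
\eqref{eq:step} holds, which proves the claim. Applying the chain rule to $\varphi(Y_N)$ now yields
\begin{equation}\label{eq:smooth}
\partial^\alpha v_n(x)=O(1)\qquad\text{for }|\alpha|\le4 .
\end{equation}

\paragraph{One step of either chain.}
Fix $n<N$ and put $g=v_{n+1}$. Let $\Delta$ be the increment from $(x,t_n)$ of either the walk or
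the reference chain. In both cases its coordinates are independent, and
\begin{equation}\label{eq:match}
\E[\Delta_i]=hf_i+O(h^2),\quad
\E[\Delta_i^2]=h\sigma_i^2+O(h^2),\quad
\E[\Delta_i^3]=O(h^2),\quad
|\Delta|=O(\sqrt h).
\end{equation}
For the walk this follows from~\eqref{eq:moments} and $\delta_{x,i}\le K\sqrt h$. For the reference
chain the three moments are $hf_i$, $h\sigma_i^2+h^2f_i^2$ and $3h^2f_i\sigma_i^2+h^3f_i^3$.

Expand $g(x+\Delta)$ to third order. By~\eqref{eq:smooth}, the coefficients are $O(1)$ and the
remainder is $O(h^2)$. If a monomial involves two or more different coordinates of $\Delta$, its
mean is a product of at least two factors $O(h)$, and so is $O(h^2)$. The pure cubes also have mean
$O(h^2)$. What remains is
\[
\E[g(x+\Delta)]=g(x)+hL_{t_n}g(x)+O(h^2).
\]
For the reference chain the left-hand side equals $v_n(x)$, by conditioning on $\xi_n$. The two
cases therefore give
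\begin{align}
g(x)+hL_{t_n}g(x)&=v_n(x)+O(h^2),\label{eq:backward}\\
\E[v_{n+1}(x_{n+1})\mid x_n=x]&=v_n(x)+O(h^2).\label{eq:walkstep}
\end{align}

\paragraph{One step of the SDE.}
Let $\psi(x,t)=L_tg(x)$. By (S1) and~\eqref{eq:smooth}, the function $\psi$, its first two
$x$-derivatives and its $t$-derivative are continuous and $O(1)$. Apply It\^o's formula to $g$ and
then to $\psi$. Since $X$ has bounded moments, the stochastic integrals have mean zero, and
\[
\E[g(X(t_{n+1}))]=\E\bigl[(g+hL_{t_n}g)(X(t_n))\bigr]
+\int_{t_n}^{t_{n+1}}\!\!\int_{t_n}^{s}\E\bigl[(\partial_t\psi+L_r\psi)(X(r),r)\bigr]\,dr\,ds .
\]
The double integral is $O(h^2)$. By~\eqref{eq:backward},
\begin{equation}\label{eq:sdestep}
\E[v_{n+1}(X(t_{n+1}))]=\E[v_n(X(t_n))]+O(h^2).
\end{equation}

\paragraph{Summation.}
Average~\eqref{eq:walkstep} over $x_n$, which has bounded moments. Then sum it, and
likewise~\eqref{eq:sdestep}, over the $N=T/h$ steps. Since $v_N=\varphi$,
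\[
\E[\varphi(x_N)]=v_0(x_0)+O(h),\qquad \E[\varphi(X(T))]=v_0(x_0)+O(h).
\]
Subtracting proves the theorem.
\end{proof}

\section{Clipped Drifts}\label{app:clip}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
We keep the notation of Appendix~\ref{app:weak}. The one-sided bound gives
$x\cdot f(x,t)\le K|x|^2+|x||f(0,t)|$, so~\eqref{eq:growth} holds and $X$ has bounded moments. The
last three steps of Appendix~\ref{app:weak} then apply unchanged once we have checked two things.
The clipped walk must have bounded moments and satisfy~\eqref{eq:match}. There must also be a
reference chain, with independent increment coordinates, that satisfies~\eqref{eq:smooth}
and~\eqref{eq:match}.

\setcounter{paragraph}{0}
\paragraph{The clipped walk.}
Since $\sigma_i^2/\delta_{x,i}\ge K^{-3}h^{-1/2}$, clipping occurs only where
\begin{equation}\label{eq:large}
h^{-1/2}\le K^3|f(x,t)| .
\end{equation}
Hence $|\hat f-f|\le K^6h|f|^3=O(h)$ everywhere. So~\eqref{eq:match} follows
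from~\eqref{eq:moments} with $\hat f$ in place of $f$.

Let $\tau$ be the first $n<N$ with $\hat f(x_n,t_n)\ne f(x_n,t_n)$, and let $\tau=N$ if there is
none. The stopped walk $x_{n\wedge\tau}$ satisfies~\eqref{eq:step} with $R=1$, so it has bounded
moments. If $n>\tau$, the bound on the jumps and~\eqref{eq:large} give
\[
|x_n-x_0|\le NK\sqrt{dh}\le Ch^{-1/2}\le C|f(x_\tau,t_\tau)| .
\]
Thus $|x_n|$ is always bounded by a fixed polynomial in $|x_0|$ and $|x_{n\wedge\tau}|$, and the
walk has bounded moments.

\paragraph{The reference chain.}
We modify~\eqref{eq:twopoint} by integrating the drift exactly. Starting from $Y(t_n)=x$, let the
right-continuous process $Y$ solve $\dot Y=f(Y,t)$ between grid times. At each $t_{j+1}$ with
$n\le j<N$, let it jump by $\sqrt h\,\sigma(Y(t_{j+1}-),t_{j+1})\xi_j$. Put
$v_n(x)=\E[\varphi(Y(T))]$. By~\eqref{eq:growth} the ordinary differential equation does not blow
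up forwards in time. Its solution is $C^4$ in the initial value, because $f$ has continuous
$x$-derivatives up to order four~\cite[Chapter~V]{hartman}. So $v_n$ is again a finite average of
$C^4$ functions.

Let $Z=\partial_x^\alpha Y$ with $|\alpha|\le4$. Take $R=1$ if $\alpha=0$, and otherwise
$R=|a|+|b|$ with the chain rule terms of~\eqref{eq:chain} evaluated at time $t$. Between jumps,
the one-sided bound gives $Z\cdot\dot Z\le C(|Z|+R)^2$. For even $p\ge2$ and $t_j\le t<t_{j+1}$ it
follows that
\[
|Z(t)|^p\le e^{C_ph}\Bigl(|Z(t_j)|^p+C_p\int_{t_j}^tR(s)^p\,ds\Bigr).
\]
Each jump of $Z$ is centred and satisfies~\eqref{eq:step} in terms of the left limits of $Z$ and
$R$, so~\eqref{eq:gronwall} applies across it. Combining the two estimates,
\[
\E|Z(t_{j+1})|^p\le(1+C_ph)\,\E|Z(t_j)|^p+C_ph\sup_s\E[R(s)^p].
\]
Induction on $|\alpha|$ shows as before that $Z(t)$ has bounded moments, first at grid times and
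then between them. This proves~\eqref{eq:smooth}.

Finally, let $y=Y(t_{n+1}-)$, which is deterministic. On $[t_n,t_{n+1})$ we have $Y=O(1)$ and hence
$\ddot Y=\partial_tf+(\nabla f)f=O(1)$. Therefore
\[
y-x=hf(x,t_n)+O(h^2),\qquad \sigma(y,t_{n+1})=\sigma(x,t_n)+O(h).
\]
The increment $\Delta=y-x+\sqrt h\,\sigma(y,t_{n+1})\xi_n$ thus has independent coordinates and
satisfies~\eqref{eq:match}.
\end{proof}

\end{document}
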